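# The Price of Compressed Offloading for Deterministic Smooth Convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Offloading keeps optimizer state on the CPU, and compressors such as learned sparse projectors shrink the traffic between CPU and GPU. Iterations become cheaper, but more of them may be needed.

We study how many more, for deterministic methods with exact gradients on smooth convex losses in high dimension. In each iteration the GPU subtracts a nonnegative multiple of the gradient from its weights. It also adds a compressed correction, whose size is a fraction $\rho$ of the model and which may be learned in any way from the full history. Over horizons of at least $1/\rho$ iterations, the worst-case slowdown relative to Nesterov's method is $\Omega(1/\rho)$ if all updates are compressed. It is $\Omega(\rho^{-1/2})$ with bounded gradient steps, and at least $\rho^{-0.364\ldots+o(1)}$ with any predetermined step schedule. For sparse projectors whose dense core dominates their size, fixed coordinate projectors attain all three exponents. Even unbounded adaptive steps leave a slowdown of $\Omega(\rho^{-0.015})$. The main tool is an exact splitting of the objective that absorbs compressed corrections.

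## 1 Introduction

Optimizer state often takes more memory than the model it trains. ZeRO-Offload (Ren et al. 2021) moves this state to the CPU, at the cost of model-sized transfers in every iteration. LSP-Offload (Chen et al. 2024) reduces the transfers by restricting each update to the form $PSQ^\top$, where $P,Q$ are learned sparse projectors and $S$ is a small dense core.

The convergence theorem of Chen et al. assumes that the projectors capture the gradient well. It therefore leaves a basic question open. Can a good enough compressor remove the communication bottleneck, or must the bottleneck return as extra iterations?

We study this question in smooth convex minimization, where the value of optimizer state is known exactly. With a momentum buffer, Nesterov's method has error $O(T^{-2})$ after $T$ gradients, and this is optimal. We let the CPU see everything and compute without limit. We restrict only the form of the correction that the GPU applies.

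| Gradient steps on the GPU | Slowdown: lower bound | Slowdown: upper bound |
|---|---|---|
| None, as in LSP-Offload | $\rho^{-1}$ | $\rho^{-1}$ |
| Bounded, adaptive | $\rho^{-1/2}$ | $\rho^{-1/2}$ |
| Unbounded, predetermined | $\rho^{-0.364\ldots+o(1)}$ | $\rho^{-0.364\ldots}$ |
| Unbounded, adaptive | $\rho^{-0.015}$ | $\rho^{-0.364\ldots}$ |

*Table 1: Worst-case slowdown in iterations, up to constants. Methods are deterministic, steps are nonnegative, $T\ge1/\rho$, and the dimension is large. The upper bounds are for projectors whose core dominates their size. Here $0.364\ldots=1-\frac12\log_2(1+\sqrt2)$.*

The contributions are as follows.

- We show that in this model Nesterov's rate requires corrections whose size is a constant fraction of the model. This holds however the projectors and the nonnegative steps are learned (Theorem 1).
- We reduce lower bounds for methods that are corrected in every iteration to a game with no corrections (Theorem 2).
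- We match the first three lower bounds in the exponent, using projectors that are not learned at all (Theorem 3).

## 2 Background and Related Work

**Subspace training.** LoRA (Hu et al. 2021), GaLore (Zhao et al. 2024) and LSP-Offload confine updates to structured sets. He et al. (2024) show that GaLore can fail to converge. FRUGAL (Zmushko et al. 2024) adds a state-free update outside the subspace. Our model covers this design when that update is a plain gradient step.

**Communication and memory lower bounds.** Huang et al. (2022) and Kim (2026) limit the gradient information that reaches the optimizer. Marsden et al. (2022) show that optimal query complexity in nonsmooth optimization needs superlinear memory. Here the optimizer has full information and unlimited memory, and the uncompressed gradient can act on the weights.

**Acceleration without state.** The silver schedule (Altschuler and Parrilo 2025) gives gradient descent the rate $T^{-\alpha_{\rm sil}}$, where $\alpha_{\rm sil}=\log_2(1+\sqrt2)$. After work by Ma and Chen (2026) and Jung, Cho and Yun (2026), Ye and Liu (2026) proved this exponent optimal for predetermined nonnegative steps. Jeong and Hong (2026) proved the sharp rate. Adaptive steps can do better (arXiv:2612.38130). These lower bounds allow no corrections. For the third row of Table 1, we use the local function of Ye and Liu and the checkpoint argument of Jung, Cho and Yun.

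**Outer momentum.** SNOO (Kallusky et al. 2025) applies momentum only occasionally and notes that the buffers can then be offloaded. Khaled et al. (2025) analyze constant inner steps with an accelerated outer loop, which essentially gives the second upper bound in Table 1. Our upper bounds combine these known ideas. The main contribution is the lower bound.

## 3 Motivation

### 3.1 Why Known Hard Instances Fail

The hard functions in the works above depend on $O(T)$ linear forms. A compressed correction can have far more degrees of freedom than that.

**Observation.** *If a loss depends on $k$ generic linear forms, then a correction on $k$ coordinates can give those forms any values.*

A very sparse correction can thus move such an instance to any state. Bounds for long steps are especially fragile, because they rely on an exactly prescribed trajectory.

### 3.2 Case Study on One Correction

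Suppose that all queries so far lie on the line $z=0$ of the $(y,z)$-plane, where the loss is a convex function $g(y)$. A correction now arrives in the direction $(a,1)$, with $a\ne0$. Replace the loss by

$$\frac{1}{1+a^2}\,g(y-az)+\frac{a^2}{1+a^2}\,g(y+z/a).$$

All earlier values and gradients are unchanged. The correction leaves $y-az$ fixed, however large it is. The two copies use orthogonal directions, so a gradient step acts on $y-az$ exactly as gradient descent on $g$ would.

The second copy absorbs the correction, and the first loses only a fraction $a^2/(1+a^2)$ of its weight. We show that in high dimension these losses total at most $1/2$ over $\Omega(1/\rho)$ consecutive corrections.

## 4 The Splitting Approach

### 4.1 Lower Bounds for Learned Compressors

We identify an $m\times n$ weight matrix with a vector $x\in\mathbb R^N$, where $N=mn$.

**Definition 1 (Update family).** A set $\mathcal U\subseteq\mathbb R^N$ has *size $s$* if it is a union of at most $2^s$ images of polynomial maps $\mathbb R^s\to\mathbb R^N$ of degree at most three. Put $\rho=\min\{1,s/N\}$.

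For $(d,r)$-sparse projectors, $P\in\mathbb R^{m\times d}$ and $Q\in\mathbb R^{n\times d}$ have at most $r$ nonzeros per row. The set of all products $PSQ^\top$, over all supports and all real entries, has size

$$s=d^2+\lceil(m+n)r\log_2(ed/r)\rceil.$$

The definition also covers low-rank updates, sparse updates, codebooks, and sums of these.

**Definition 2 (Offloaded method).** Starting from $x_0=0$, the method runs

$$x_{t+1}=x_t-\eta_t\nabla f(x_t)+u_t,\qquad \eta_t\ge0,\quad u_t\in\mathcal U,\quad 0\le t<T.$$

Both $\eta_t$ and $u_t$ are deterministic functions of all values and gradients seen so far. The output $\hat x\in\mathbb R^N$ is an arbitrary function of the whole history.

Write $\kappa=\min\{T,1/\rho\}$.

**Assumption 1 (Loss).** The loss $f$ is convex and $L$-smooth, and has a minimizer of norm at most $D$.

**Assumption 2 (Dimension).** $N\ge C\kappa^4T$ for a sufficiently large constant $C$.

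**Theorem 1.** *Under Assumption 2, for every offloaded method there is a loss satisfying Assumption 1 such that*

$$f(\hat x)-\min f\ \ge\ c\,LD^2\,\frac{\kappa^{2-\alpha}}{T^2},$$

*where:*

- *(a) $\alpha=0$ if all $\eta_t=0$;*
- *(b) $\alpha=1$ if all $\eta_t\le\bar h/L$ for a fixed $\bar h\ge1$;*
- *(c) $\alpha$ is any number above $\alpha_{\rm sil}$ if the steps $\eta_t$ are fixed in advance;*
- *(d) $\alpha=1.97$ with no further restriction.*

*The constants $c,C>0$ depend only on $\alpha$ and, in case (b), on $\bar h$.*

**Remark 1.** The corrections are fully adaptive in every case. The projectors may be relearned in each iteration at no cost.

The proof goes through a game without corrections. In it, $h_t$ stands for $L\eta_t$, and $\theta_t$ measures how active the newest part of the objective is.

**Definition 3 (Barrier game).** The game has $K$ rounds in $\mathbb R^k$, starts at $y_0=0$, and has parameters $R\ge1$ and $\Delta\ge1$. The adversary holds finite convex functions $\chi\ge-\Delta$ and $\Psi\ge0$ that vanish at $0$. Round $t=0,\dots,K-1$ proceeds as follows.

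1. The adversary may replace $\chi$ and $\Psi$ by larger finite convex functions with the same values at $0,q_0,\dots,q_{t-1}$.
2. The adversary may *reset* a clock. The clock $H_t$ is the sum of $\theta_jh_j$ over the rounds $j<t$ since the last reset. There is a reset in round $0$, and there are at most $R$ in all. A reset is allowed only if $H_j\le\Delta$ for all $j<t$.
3. The player picks $\theta_t\in[0,1]$ and a step $h_t\ge0$. Then
$$q_t=\operatorname{prox}_{\theta_t\chi+\Psi}(y_t),\qquad y_{t+1}=y_t-h_t(y_t-q_t).$$

The adversary *wins* if $H_t\le\Delta+\Psi(q_t)/4$ in every round.

The player's steps obey the same restriction as the method's. If they are predetermined, the adversary knows them and must be able to win for every such sequence.

**Theorem 2 (Transfer).** *Let $K\le T$, and suppose that the adversary can win with parameters $(K,k,R,\Delta)$. If $N\ge C_0\big((K-1)s+TK(k+R)\big)$ for an absolute constant $C_0$, then every offloaded method with the corresponding step restriction has worst-case error at least*

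$$\frac{LD^2K^2}{180\,R^2\Delta\,T^2}.$$

With bounded steps the clock stays small by itself. With long steps, the adversary uses those same steps to make $\Psi$ grow faster than the clock. The proofs are in the appendix.

### 4.2 A Matching Schedule

Cut the weight matrix into $J=\lceil m/d\rceil\lceil n/d\rceil$ tiles. One tile can be read or updated through $(d,1)$-sparse coordinate projectors.

**Algorithm 1: Tiled offloading with local steps.** The CPU stores $z=\bar p=0$. For $j=1,\dots,\lfloor T/(4J)\rfloor$:

1. Set $\gamma_j=2/(j+1)$ and $y=(1-\gamma_j)\bar p+\gamma_jz$.
2. Move the GPU weights to $y$, one tile per iteration, with $\eta_t=0$.
3. Take at most $J$ gradient steps on the GPU, ending at $x^+$.
4. Read $x^+$ and $\nabla f(x^+)$, one tile per iteration, with $\eta_t=0$.
5. Set $z\leftarrow z+(x^+-y)/\gamma_j$ and $\bar p\leftarrow x^+-\nabla f(x^+)/L$.

The output is $\bar p$.

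**Theorem 3.** *Let $d\le\min\{m,n\}$. For each of cases (a), (b) and (c), there is a method that uses fixed $(d,1)$-sparse projectors, moves at most $d^2$ numbers per iteration, and keeps no optimizer state on the GPU. Under Assumption 1, its error is at most*

$$C\,LD^2\,\frac{\min\{T,mn/d^2\}^{2-\alpha}}{T^2},$$

*with $\alpha=0$, $1$ and $\alpha_{\rm sil}$, respectively, and $C$ absolute.*

**Remark 2.** Suppose that the core dominates, meaning $d^2\ge(m+n)r\log_2(ed/r)$. Then $\rho=\Theta(d^2/mn)$. Theorems 1 and 3 match up to constants in cases (a) and (b), and in the exponent in case (c).

## 5 Evaluation

This comparison is analytical. It concerns the worst case, under the conditions of Table 1.

**Comparison with uncompressed offloading.** Suppose that one full transfer takes as long as $\Lambda\ge1$ gradient computations. With perfect overlap, an iteration then costs $\max\{1,\Lambda\rho\}$. If all updates are compressed, the time to a given accuracy is $\Omega(\Lambda)$ times the native time for every $\rho$. Compression alone gains at most a constant factor. Bounded local steps reduce the optimal overhead to $\Theta(\sqrt\Lambda)$, and predetermined long steps reduce it to $\Lambda^{0.364\ldots+o(1)}$.

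**Subspace size.** Chen et al. find empirically that $d$ should be about half the matrix width. For square matrices with a dominant core, Theorem 1 shows that $d=\Omega(n)$ is necessary for a bounded slowdown in iterations.

## 6 Limitation

The lower bounds are for deterministic methods. They apply to a randomized method with its seed fixed, but the hard loss may depend on the seed, so they do not bound the expected error.

The uncompressed part of an update must be a nonnegative scalar multiple of the gradient. Sign updates, weight decay and state hidden in the low-order digits of the weights are outside the model. We do not claim that the exponent in case (d) is sharp. Finally, practical losses may have structure that learned projectors can exploit.

## 7 Conclusion

For deterministic smooth convex training in our model, compressing offloaded updates costs a polynomial factor in iterations. We determined its exponent for three classes of GPU steps. In those classes, learning the projectors does not improve the worst-case exponent, while gradient steps on the GPU do.

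## Appendix

We normalize $L=1$ and write $h_t=L\eta_t$. The constants $c,C$ may change between occurrences.

### A. Properties of Envelopes

For a closed proper convex function $\phi$, the Moreau envelope $\min_p\{\phi(p)+\frac12\|x-p\|^2\}$ is convex and $1$-smooth. Its gradient at $x$ is $x-p\in\partial\phi(p)$, where $p=\operatorname{prox}_\phi(x)$.

To *raise* $\phi$ is to replace it by a larger convex function. A raise that preserves $\phi(p)$ also preserves the prox point of $x$, and the value and gradient of the envelope at $x$. This gives a smoothed resisting oracle in the style of Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015).

Conversely, a convex $1$-smooth function $B$ is the envelope of the closed convex function $B^\circ(p)=\sup_y\{B(y)-\frac12\|y-p\|^2\}$. We have $B^\circ\ge B$ and

$$B^\circ(y-\nabla B(y))=B(y)-\tfrac12\|\nabla B(y)\|^2.\tag{1}$$

If $B$ is nonnegative and $\frac12$-smooth, then $B^\circ$ is finite and the right side of (1) is at least $B(y)/2$.

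### B. Absorbing Compressed Corrections

Write $\Pi_V$ for the orthogonal projection onto $V$.

**Lemma 1.** *Let $O$ be a subspace with $\dim O\le N/2$, and let $N\ge C(js+(j+1)\ell)$. There is an $\ell$-dimensional subspace $\mathcal E\subseteq O^\perp$ such that $\|\Pi_V\Pi_{\mathcal E}\|_F\le\frac12$ for every $V=\Pi_{O^\perp}\operatorname{span}(u_1,\dots,u_j)$ with all $u_i\in\mathcal U$.*

*Proof.* Assume $j\ge1$. Let $\mathcal M$ be the cone of $N\times\ell$ matrices $\Pi_{O^\perp}\sum_{i\le j}u_iv_i^\top$, with $u_i\in\mathcal U$ and $v_i\in\mathbb R^\ell$. It is a union of at most $2^{js}$ polynomial images of degree at most four in $b=j(s+\ell)$ variables.

By Warren's bound (Warren 1968; Goldberg and Jerrum 1995), any $b'\ge b$ polynomials of degree at most four in $b$ variables have at most $(32eb'/b)^b$ sign patterns. So $b'$ linear functionals have at most $(64eb'/b)^b$ sign patterns on $\mathcal M$.

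Consider $M$ unit-norm elements of $\mathcal M$ at pairwise distance at least $\varepsilon\le1$. A Gaussian functional gives a pair opposite signs with probability at least $\varepsilon/\pi$. By a union bound, some $b'=\max\{b,\lceil2\pi\varepsilon^{-1}\ln M\rceil\}$ functionals separate all pairs. Hence $M\le(64eb'/b)^b$, which gives $\ln M\le Cb\ln(e/\varepsilon)$.

Let $\Gamma$ have $\ell$ independent standard Gaussian columns in $O^\perp$. Dudley's entropy bound gives

$$\mathbb E\sup_V\|\Pi_V\Gamma\|_F=\mathbb E\sup_{X\in\mathcal M,\ \|X\|_F\le1}\langle\Gamma,X\rangle\le C\sqrt b.$$

Also $\sigma_{\min}(\Gamma)\ge\sqrt N/4$ with probability above $1/2$; see Vershynin (2018) for both facts. By Markov's inequality, some realization satisfies this bound and has supremum at most $2C\sqrt b$. Take $\mathcal E$ to be its range. Then $\|\Pi_V\Pi_{\mathcal E}\|_F\le8C\sqrt{b/N}\le\frac12$. ∎

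**Lemma 2 (Splitting).** *Let $\dim O\le N/2$ and $N\ge C((K-1)s+K^2k)$. As corrections $u_0,\dots,u_{K-2}\in\mathcal U$ arrive, one can choose subspaces $O\subseteq S_0\subseteq S_1\subseteq\cdots$, weights $1=\mu_0\ge\mu_1\ge\cdots\ge\frac12$, and linear maps $Y_t,Y_t':\mathbb R^N\to\mathbb R^k$. The objects with index $t$ depend only on $u_0,\dots,u_{t-1}$, and they satisfy:*

1. *The rows of $Y_t$ and $Y_t'$ lie in $S_t\cap O^\perp$. Also $Y_tY_t^\top=I/\mu_t$ and $Y_tY_t'^\top=0$.*
2. *$\mu_{t-1}Y_{t-1}=\mu_tY_t+(\mu_{t-1}-\mu_t)Y_t'$, and these three maps agree on $S_{t-1}$.*
3. *$u_{t-1}\in S_t$ and $Y_tu_{t-1}=0$. Also $\dim S_t\le\dim O+(t+1)(k+1)$.*

*The map $Y_t'$ is absent when $t=0$ or $\mu_t=\mu_{t-1}$.*

*Proof.* Take $\mathcal E$ from Lemma 1, with $j=K-1$ and $\ell=K(k+1)$. Give $Y_0$ orthonormal rows in $\mathcal E$, and let $S_0$ be the span of these rows and $O$. Put

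$$V_t=\Pi_{O^\perp}\operatorname{span}(u_0,\dots,u_{t-1}),\qquad Z_t=\Pi_{\mathcal E^\perp}V_t.$$

We maintain $V_t\subseteq S_t\subseteq O\oplus\mathcal E\oplus Z_t$ and $Y_tV_t=0$.

If $V_t=V_{t-1}$, change nothing. Otherwise, since $\Pi_{\mathcal E^\perp}$ is injective on $V_t$, we can write $V_t=V_{t-1}+\mathbb Rv$ with $v=z_t+\xi_t$. Here $z_t\in Z_t$ is a unit vector orthogonal to $Z_{t-1}$, and $\xi_t\in\mathcal E$. In particular $z_t\perp S_{t-1}$.

The map $E=\sqrt{\mu_{t-1}}\,Y_{t-1}^\top$ is an isometry into $S_{t-1}$. Put $a=E^\top v=E^\top\xi_t$, so that $\|a\|\le\|\xi_t\|$. If $a=0$, only add $v$ to $S_{t-1}$.

If $a\ne0$, choose an isometry $F:\mathbb R^k\to\mathbb R^N$ that satisfies $Fa=\|a\|z_t$ and maps $a^\perp$ into $\mathcal E\cap(S_{t-1}+\mathbb Rv)^\perp$. That space has dimension at least $\ell-t(k+1)-1\ge k$, so $F$ exists. Then $F^\top$ vanishes on $S_{t-1}$, and $F^\top v=a/\|a\|$. Set

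$$Y_t=\frac{(E-\|a\|F)^\top}{\sqrt{\mu_{t-1}}},\qquad Y_t'=\frac{(E+F/\|a\|)^\top}{\sqrt{\mu_{t-1}}},\qquad\mu_t=\frac{\mu_{t-1}}{1+\|a\|^2},$$

and let $S_t=S_{t-1}+\mathbb Rv+\operatorname{range}F$. We have $E^\top F=0$ and $Y_tv=0$. The invariants and properties 1–3 follow by substitution.

It remains to bound $\mu_t$. Let $\sigma_i$ be the singular values of $\Pi_{\mathcal E}$ on $V_t$, so that $\sum\sigma_i^2\le\frac14$. The linear map $z_j\mapsto\xi_j$ on $Z_t$ has singular values $\sigma_i/\sqrt{1-\sigma_i^2}$. Thus $\sum_j\|\xi_j\|^2\le\frac13$, and $\mu_t\ge e^{-1/3}>\frac12$. ∎

### C. Proof of Theorem 2

We answer queries with the envelope of a convex function $\phi$. We raise $\phi$ over time without changing it at earlier prox points.

Divide the queries into windows of length $K$, and treat $\hat x$ as the first query of one more window. Play one game in each window, and number the resets $i=1,2,\dots$ across all windows. There are at most $3T/K$ windows, and hence at most $I=3RT/K$ resets. At the end of each window, with $i$ resets made so far, we maintain:

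- **(I1)** $\phi\ge-5i\Delta$ at every prox point so far.
- **(I2)** There is a vector $w$ with $\|w\|^2\le i$ and $\phi(\tau w)\le-\tau$ for all $\tau\ge0$.

**The function in one window.** Restart the time index at $0$. Let $\phi_{\rm old}$ be the current function; in the first window, take $\phi_{\rm old}=-\infty$ and $w=0$. Let $O$ be the span of this window's first query and the last space $S_t$ of the previous window. It contains $w$ and all earlier prox points, and $\phi_{\rm old}$ depends only on $\Pi_Ox$.

Each window adds at most $3K(k+R)$ dimensions, so $\dim O\le N/2$. Apply Lemma 2 in dimension $k+R$. The first $k$ coordinates carry the game, and $\chi,\Psi$ ignore the others. Each reset $i$ of this window gets its own basis vector $e_i$ among the last $R$ coordinates. In round $t$ we use

$$\phi=\max\{\phi_{\rm old},\,A+\hat\chi\}+\hat\Psi.\tag{2}$$

The function $A$ is a maximum of affine terms. If $i$ is the latest reset, round $t$ adds the term $\langle e_i,Y_tx\rangle-5(i-1)\Delta$ to this maximum. Next,

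$$\hat\Psi(x)=\mu_t\Psi(Y_tx)+\sum_{j=1}^t(\mu_{j-1}-\mu_j)\Psi_{j-1}(Y_j'x),$$

where $\Psi_j$ is the adversary's function in round $j$. The function $\hat\chi$ is defined in the same way. Note that $\hat\chi\ge-\Delta$ and $\hat\Psi(x)\ge\Psi(Y_tx)/2$.

**The iterates follow the game.** Let $p_t=\operatorname{prox}_\phi(x_t)$ and $g_t=x_t-p_t$. Since $\phi$ depends only on $\Pi_{S_t}x$, induction gives $x_t,p_t,g_t\in S_t$. Lemma 2 then gives

$$Y_0x_0=0,\qquad Y_{t+1}x_{t+1}=Y_tx_t-h_tY_tg_t.$$

Decompose $g_t\in\partial\phi(p_t)$ by the sum and maximum rules. Let $\theta_t$ be the weight of the second argument of the maximum in (2). The map $Y_t$ annihilates $O$, and Lemma 2 gives $Y_tY_j'^\top=0$ and $Y_tY_j^\top=I/\mu_j$ for $j\le t$.

Let $y_t$ and $q_t$ be the game coordinates of $Y_tx_t$ and $Y_tp_t$. Applying $Y_t$ to the decomposition gives

$$y_t-q_t\in\theta_t\partial\chi(q_t)+\partial\Psi(q_t).$$

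This is exactly the game move $(\theta_t,h_t)$.

The same decomposition shows that $\langle e_i,Y_tg_t\rangle$ is zero before reset $i$ and lies in $[0,2\theta_t]$ afterwards. So $\langle e_i,Y_tp_t\rangle=0$ before reset $i$. While $i$ is the latest reset,

$$A(p_t)\ge-5(i-1)\Delta-2(H_t+1).\tag{3}$$

The winning condition now gives (I1):

$$\phi(p_t)\ge-5(i-1)\Delta-2H_t-2-\Delta+\tfrac12\Psi(q_t)\ge-5i\Delta.$$

**Earlier answers are preserved.** By property 2 and Jensen's inequality, a split raises $\hat\chi$ and $\hat\Psi$ and leaves them unchanged on $S_{t-1}$. The adversary's own raises preserve their values on $O$, and also at each earlier $p_j$, because $Y_tp_j=Y_jp_j$.

Now consider a new affine term belonging to reset $i$. There are three kinds of earlier prox points.

- At a point $p_j$ since reset $i$, the new term equals the term added in round $j$.
- At a point $p_j$ of this window before reset $i$, it equals $-5(i-1)\Delta$. This is at most $A(p_j)$ by (3), since the reset rule gives $H_j\le\Delta$.
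- At a point of an earlier window, $\hat\chi=\hat\Psi=0$ and the term equals $-5(i-1)\Delta$. By (I1), this is at most $\phi_{\rm old}$ there.

So no earlier answer changes.

**The descent direction.** At the end of the window, subtract $Y_0^\top e_i$ from $w$ for each of its resets. These vectors are orthonormal and orthogonal to $O$. Every map $Y_t,Y_t'$ sends the new $w$ to $-\sum_ie_i$. Hence at $\tau w$ we have $\hat\chi=\hat\Psi=0$, $A\le-\tau$ and $\phi_{\rm old}\le-\tau$. This proves (I2).

**The final loss.** Let $f$ be the envelope of $\max\{\phi,-10I\Delta\}$. By (I1), all answers are preserved and $f(\hat x)\ge-5I\Delta$. By (I2), the minimum is $-10I\Delta$, attained at $10I\Delta\,w$. This point has norm at most $D_0=10I^{3/2}\Delta$. The error is therefore at least $D_0^2/(20I^2\Delta)$.

Since $D_0$ is known in advance, we can run the construction in the variable $xD_0/D$ and scale values by $LD^2/D_0^2$. Rescaling preserves the size of $\mathcal U$. Substituting $I=3RT/K$ gives the theorem. ∎

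### D. Proof of Theorem 1

We first construct winning strategies for unbounded steps.

**A common opening.** Fix $\Delta\ge4K$ and a unit vector $\mathbf e$. Start with $\chi(y)=\max\{-\langle\mathbf e,y\rangle,-\Delta\}$ and $\Psi=0$. As long as all earlier rounds have $\theta_jh_j<2$, we have

$$H_t\le2K,\qquad y_t=H_t\mathbf e,\qquad q_t=y_t+\theta_t\mathbf e.$$

If this lasts until the end, the adversary wins.

Otherwise, let $t_0$ be the first round with $\theta_{t_0}h_{t_0}\ge2$, and put $c_0=H_{t_0}+1$. The points $q_0,\dots,q_{t_0}$ lie on the segment $[0,c_0\mathbf e]$, and $y_{t_0+1}=(c_0+\sigma_1)\mathbf e$ with $\sigma_1\ge1$.

Raise $\chi$ to $\max\{-\langle\mathbf e,y\rangle,-c_0\}$. From now on use $\Psi=B^\circ$, where $B\ge0$ is convex, $\frac12$-smooth and zero on that segment. The optimality condition for $q_t$ becomes

$$y_t-q_t=\nabla B(\tilde y_t)-\zeta_t\mathbf e,\qquad\tilde y_t=y_t+\zeta_t\mathbf e,\qquad\zeta_t\in[0,1].\tag{4}$$

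By (1), $\Psi(q_t)\ge B(\tilde y_t)/2$. Also by (1), increasing $B$ within this class is a legal move if its values at the earlier points $\tilde y_j$ do not change.

For $t>t_0$, define

$$M_t=\sum_{t_0<j<t}\min\{1,h_j/\Delta\},\qquad\hat h_t=\max_{t_0<j<t}h_j,$$

with $\hat h_{t_0+1}=0$.

**Lemma 3.** *Suppose that for constants $c,C>0$, the adversary can ensure*

$$B(\tilde y_t)\ge\Delta^{-C}\max\{\exp(cM_t),\hat h_t^2\}\quad\text{for all }t>t_0.\tag{5}$$

*Then it can win with $R=O(\log\Delta)$.*

*Proof.* Reset in round $t_0+1$. Afterwards, reset whenever the clock would exceed $\Delta$, until $R$ resets have been used. Up to that time $H_t\le\Delta$. Each of these later resets certifies an increase of at least one in $M_t$. So once all resets are used, $M_t\ge R-2$. Taking the geometric mean in (5) then gives

$$\Psi(q_t)\ge\tfrac12\Delta^{-C}\exp(c(R-2)/2)\,\hat h_t\ge4K\hat h_t\ge4H_t$$

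for a suitable $R=O(\log\Delta)$. ∎

#### Predetermined steps

The next statement is Lemma 3.2 of Ye and Liu (2026), applied with all steps halved.

**Lemma 4 (Ye and Liu).** *For every $\beta>1$ there is $a>0$ with the following property. Let $h_1,\dots,h_l\ge0$ and $b>4$, and put $G=1/(\beta(a+\sum_jh_j))$. There are $\tau>0$ and a nonnegative convex $\frac14$-smooth function $\psi(X,Z)$ such that:*

- *$\psi=0$ when $X\le0\le Z$, and $\partial_Z\psi=0$ when $Z\ge\tau$.*
- *Gradient descent from $(1,0)$ with steps $h_1,\dots,h_l,b$ has $X_j>0$ and $0\le Z_j\le Z_l=\tau-4G$ for $j\le l$. It ends with $Z_{l+1}=\tau+(b-4)G$.*

Since $\psi$ is convex and vanishes on a quadrant, it is nondecreasing in $X$ and nonincreasing in $Z$. Thus $X_j\ge X_l$ for $j\le l$. The last step shows that $\partial_Z\psi(X_l,Z_l)=-G$. Smoothness and nonnegativity therefore give

$$\psi(X_j,Z_j)\ge\psi(X_l,Z_l)\ge2G^2\qquad(j\le l).\tag{6}$$

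Fix $\lambda>1$ and $C_1>0$. Selecting some steps $b_1,b_2,\dots$ of a sequence as *checkpoints* divides the other steps into possibly empty *gaps*. A gap with $l'$ steps of sum $S$ has weight $W=C_1(l'+1)+S$. The *cost* of the selection is $\prod_iW_i\prod_i(\lambda/b_i)$, which is infinite if a zero step is selected.

The next proof follows Jung, Cho and Yun (2026), whose argument Ye and Liu extended to $\lambda$ near one.

**Lemma 5.** *For every $\alpha'>\alpha_{\rm sil}$ there is $\lambda\in(1,2]$ such that, for every $C_1$, each sequence of $l$ nonnegative steps has minimum cost at most $C_1(l+1)^{\alpha'}$.*

*Proof.* Put $\nu=1/\alpha'$. We first choose $\lambda$ so that

$$x,y>0,\quad x+y+\lambda xy=1\quad\Longrightarrow\quad x^\nu+y^\nu\ge1.\tag{7}$$

Start with $\lambda=1$ and $\nu_0=1/\alpha_{\rm sil}$. Let $F(x)=x^{\nu_0}+y^{\nu_0}$ with $y=(1-x)/(1+x)$. The sign of $F'$ is that of

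$$(1-\nu_0)\ln(y/x)+\ln\frac{1+x}{1+y}.$$

The derivative of this expression, multiplied by $x(1-x^2)$, is a nonzero quadratic. So $F'$ has at most three zeros in $(0,1)$. Now $F=1$ at $0$, $\sqrt2-1$ and $1$, and $F'(\sqrt2-1)=0$. By Rolle's theorem, $F=1$ nowhere else. Since $F>1$ near both endpoints, $F\ge1$ throughout.

For $\nu<\nu_0$ and $\lambda\le2$, we have $y\ge1-3x$ and $x\ge1-3y$. So (7) holds whenever $x$ or $y$ is below a fixed threshold. On the remaining compact set the inequality is strict at $\lambda=1$, and hence persists for some $\lambda>1$.

We now use induction on $l$; the case $l=0$ is immediate. Let $V(h)$ be the minimum cost. It is continuous. Selecting the largest step and applying induction on both sides shows that $V(h)\to0$ as $\max_jh_j\to\infty$. So $V$ has a maximizer.

At a maximizer, each index $j$ belongs to some optimal selection, since otherwise increasing $h_j$ would increase $V$. In particular $h_j>0$. Each index is also omitted by some optimal selection, since otherwise decreasing $h_j$ would increase $V$.

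Adding a checkpoint $b$ that splits a gap into weights $W,W'$ multiplies the cost by

$$\frac{\lambda WW'}{b(W+b+W')}.\tag{8}$$

This factor increases strictly in $W$ and $W'$. So the logarithm of the cost is submodular, strictly so on disjoint nonempty sets. Optimal selections are therefore closed under intersection, and any two nonempty ones intersect. It follows that the empty selection is optimal, and that one nonempty optimal selection is contained in all other nonempty ones.

Suppose that this selection contains two steps. Multiply the larger by $1+\varepsilon$ and divide the other by $1+\varepsilon$. The empty selection becomes more costly, while the other optimal costs are unchanged. For small $\varepsilon$ this is a maximizer at which the empty selection is not optimal, a contradiction.

So a single checkpoint $h_j$ is optimal, and $V=W+W'+h_j=\lambda WW'/h_j$. Here $W$ and $W'$ are the minimum costs of the two sides. Apply (7) to $W/V$ and $W'/V$. By induction,

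$$V^\nu\le W^\nu+W'^\nu\le C_1^\nu\big(j+(l+1-j)\big).\qquad∎$$

**Lemma 6.** *For predetermined steps and any $\alpha'>\alpha_{\rm sil}$, the adversary can ensure (5) with $\Delta=O(K^{\alpha'})$ and $k=K+1$.*

*Proof.* Take $\lambda$ from Lemma 5, put $\beta=\lambda^{1/3}$, and take $a$ from Lemma 4. Choose $C_1\ge\max\{a,4\}$ so large that $b\ge C_1/3$ implies $b-4\ge b/\beta$. Set $\Delta=C_1K^{\alpha'}$.

Choose optimal checkpoints for $h_{t_0+1},\dots,h_{K-2}$. Removing one cannot lower the cost, so (8) gives $b_i(2C_1+b_i)\ge C_1^2$. Hence $b_i\ge C_1/3$.

Apply Lemma 4 to gap $i$ and its checkpoint, with a dummy checkpoint for the last gap. This gives $\psi_i,\tau_i,G_i$. Put $c_i=\sigma_i\tau_i$ and $\sigma_{i+1}=\sigma_i(b_i-4)G_i$. Let $\mathbf e$ be the direction of coordinate $y^{(0)}$, and define

$$B(y)=\sum_{i\ge1}\sigma_i^2\,\psi_i\!\left(\frac{y^{(i-1)}-c_{i-1}}{\sigma_i},\frac{y^{(i)}}{\sigma_i}\right).$$

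Each coordinate occurs in at most two terms, so $B$ is $\frac12$-smooth. It vanishes on $[0,c_0\mathbf e]$.

We claim that during gap $i$ and its checkpoint, the arguments of $\psi_i$ follow the trajectory of Lemma 4. By induction over the rounds, $y^{(i-1)}>c_{i-1}$, $0\le y^{(i)}<c_i$, and all later coordinates are zero. So all later terms have zero gradient.

If $i\ge2$, term $i-1$ has zero derivative in $y^{(i-1)}$, whatever the earlier coordinates are. The term $\zeta_t\mathbf e$ affects neither argument of $\psi_i$.

If $i=1$, the gradient of $B$ vanishes when $y^{(0)}$ is lowered to $c_0$. By smoothness, $y_t-\nabla B(y_t)$ has zeroth coordinate above $c_0$, where $\chi$ is constant. This point is therefore $q_t$, and $\zeta_t=0$. The claim follows.

Let $V_{j,i}$ be the cost of gaps $j,\dots,i$ together with the checkpoints between them. This part of the selection is optimal for its own subsequence, so $V_{j,i}\le\Delta$. Since $G_i\ge1/(\beta W_i)$ and $\sigma_1\ge1$,

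$$\sigma_iG_i\ge\frac{\beta^{i-2}}{V_{1,i}}.$$

Moreover, $V_{1,i}=\lambda V_{1,j}V_{j+1,i}/b_j\le\lambda\Delta^2/b_j$ for each $j<i$. Every gap has weight at most $\Delta$. So in the rounds of gap $i$ and its checkpoint, $M_t\le2i$ and $\hat h_t\le\max\{\Delta,b_1,\dots,b_{i-1}\}$. Thus

$$\sigma_iG_i\ge\beta^{-4}\Delta^{-2}\max\{\beta^{M_t/2},\hat h_t\}.$$

By (6), $B(\tilde y_t)\ge2(\sigma_iG_i)^2$, which proves (5). ∎

#### Adaptive steps

Here the adversary cannot plan checkpoints. It grows one-sided chains like those of Jung, Cho and Yun online, at many curvatures at once. We then average logarithmic growth factors over the curvature, a standard device for quadratics.

**Lemma 7.** *For arbitrary nonnegative steps, the adversary can ensure (5) with $\Delta=4K^{1/0.51}$ and $k=O(K^2\log(2K))$.*

*Proof.* Let $\mathcal G$ consist of the numbers $\Delta(1+1/K)^{-j}\ge4$, for integers $j\ge0$. Then $|\mathcal G|=O(K\log(2K))$. Give each $\tau\in\mathcal G$ its own coordinates $y^{(0)},\dots,y^{(K)}$. Let $\mathbf e$ have entry $|\mathcal G|^{-1/2}$ in every zeroth coordinate and zero elsewhere. The function $B$ is the sum over $\tau$ of the chains

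$$\frac1{4\tau}\sum_{i\ge1}\big(y^{(i-1)}-y^{(i)}-c_{\tau,i}\big)_+^2,$$

whose terms are added online. Since $\tau\ge4$, the function $B$ is $\frac12$-smooth. Initially each chain has one term, with $c_{\tau,1}=c_0|\mathcal G|^{-1/2}$.

Fix a chain, and let $i$ index its newest term. Call $\delta=y_t^{(i-1)}-y_t^{(i)}-c_{\tau,i}$ its *margin*. Initially $\delta\ge|\mathcal G|^{-1/2}$. Put $u=h_t/\tau$.

By (4), the step increases $y^{(i)}$ by at least $u\delta/2$ and leaves a margin of at least $(1-u)\delta$. Indeed, for $i\ge2$ the preceding term can only increase $y^{(i-1)}$. For $i=1$, the extra change in the margin is $\zeta_t|\mathcal G|^{-1/2}(h_t-u)\ge0$.

If $u>2/3$, add term $i+1$ with threshold $y_t^{(i)}$. That coordinate has been nondecreasing, so the new term vanishes on the initial segment and at all earlier points $\tilde y_j$. Its margin is at least $u\delta/2$. In either case, the logarithm of the newest margin increases by at least

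$$\omega(u)=\ln\max\{1-u,u/2\}.$$

Put $a=0.51$. Integration by parts gives

$$\int_0^\infty\omega(u)u^{-a-1}\,du=\frac{(3/2)^a}{a}\left(\frac1a-\sum_{j\ge1}\frac{(2/3)^j}{j-a}\right)>0.\tag{9}$$

To check the sign, note that the first three terms of the sum are below $1.361$, $0.299$ and $0.119$. The rest total at most $3(2/3)^4/3.49<0.170$. The sum is thus below $1.95<1/a$.

Draw $\tau$ from the density $a\tau^{a-1}\Delta^{-a}$ on $(0,\Delta]$. For $v=h/\Delta>0$,

$$\mathbb E\,\omega(h/\tau)=av^a\int_v^\infty\omega(u)u^{-a-1}\,du.$$

For $v\le2$, this is at least $cv^a$ by (9), because $\omega\le0$ on $(0,2]$. For $v\ge2$, it equals $\ln(v/2)+1/a$. So it is always at least $\max\{c\min(1,v),\ln(v/2)\}$. A zero step contributes zero.

Round $\tau$ up to the next point $\bar\tau\in\mathcal G$. The function $\omega$ is $2$-Lipschitz in $\ln u$, and

$$\mathbb E\ln(\bar\tau/\tau)\le1/K+\mathbb E\big(\ln(8/\tau)\big)_+=O(1/K).$$

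Rounding therefore costs $O(1)$ over all $K$ rounds. So in every round $t>t_0$, some chain has margin

$$\delta\ge c\,|\mathcal G|^{-1/2}\max\{\exp(cM_t),\hat h_t/(2\Delta)\}.$$

Since $B(\tilde y_t)\ge\delta^2/(4\Delta)$, this proves (5). ∎

**Proof of Theorem 1.** Take $K=\max\{1,\lfloor\min\{T,N/(2C_0s)\}\rfloor\}$, so that $K=\Theta(\kappa)$.

In cases (a) and (b), the adversary wins with $\chi=\Psi=0$ and $k=R=1$. It uses $\Delta=1$ and $\Delta=\bar hK$, respectively.

In case (c), apply Lemmas 3 and 6 with $\alpha_{\rm sil}<\alpha'<\alpha$. In case (d), apply Lemmas 3 and 7, noting that $1/0.51<1.97$.

In every case, $R^2\Delta=O(K^\alpha)$ and $k+R=O(K^3)$. The choice of $K$ and Assumption 2 give the dimension condition of Theorem 2, which yields the bound. ∎

### E. Proof of Theorem 3

Let $\phi=f^\circ$. Along a run of $l$ gradient steps with total length $H$, write $g_i=\nabla f(x_i)$, $p_i=x_i-g_i$ and $\phi_i=\phi(p_i)$. We first show that unit steps and the silver schedule both satisfy

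$$2H\big(f(x_l)-\phi(q)\big)\le\|x_0-q\|^2-\|x_l-q\|^2\quad\text{for all }q.\tag{10}$$

**Unit steps.** Here $x_{i+1}=p_i$, and $2(\phi_i-\phi(q))\le\|x_i-q\|^2-\|x_{i+1}-q\|^2$. The values $\phi_i$ are nonincreasing, and $f(x_l)\le\phi_{l-1}$. Summing gives (10).

**Silver steps.** The required inequality is known in related forms (Altschuler and Parrilo 2025; Grimmer, Shu and Wang 2024). We prove the version with an arbitrary comparator.

Put $U=H+1$. Starting from the empty schedule, the silver recursion joins two copies by a step $1+b$, where $b=(\sqrt2-1)U$. This multiplies $U$ by $1+\sqrt2$. We show by induction that

$$\sum_{i<l}h_i\Big[\phi_i-\phi_l+\big(1-\tfrac{h_i}2\big)\|g_i\|^2\Big]\ge\tfrac{U^2-1}2\|g_l\|^2.\tag{11}$$

Expanding $\|x_{i+1}-q\|^2$ and using $g_i\in\partial\phi(p_i)$ turns (11) into

$$2H(\phi_l-\phi(q))+(U^2-1)\|g_l\|^2+\|x_l-q\|^2\le\|x_0-q\|^2.\tag{12}$$

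By (1), this implies (10).

The empty schedule satisfies (11). For the induction step, let $p,g$ belong to the end of the first copy, and $p',g'$ to the end of the second. Put $\Phi=\phi(p)-\phi(p')$, so that

$$\langle g',p-p'\rangle\le\Phi\le\langle g,p-p'\rangle.$$

The second copy starts at $p-bg$. Apply (12) to it with $q=p$ and with $q=p'$, and add. Together with the bounds on $\Phi$, this gives $(U-b)\Phi\ge U^2\|g'\|^2-b^2\|g\|^2$.

Applying (11) to both copies, the left side of (11) for the joined schedule is at least

$$(U+b)\Phi+\tfrac{U^2-b^2}2\|g\|^2+\tfrac{U^2-1}2\|g'\|^2\ \ge\ \tfrac{(1+\sqrt2)^2U^2-1}2\|g'\|^2.$$

Here we used $(U+b)/(U-b)=1+\sqrt2$ and $(1+\sqrt2)b^2=(U^2-b^2)/2$. This completes the induction.

**The outer loop.** The rest is the accelerated proximal point argument (Güler 1992). Let $x^*$ minimize $f$, and let $\varepsilon_j=\phi(\bar p)-\min f$ after round $j$. Apply (10) with $q=(1-\gamma_j)\bar p+\gamma_jx^*$, using $\bar p$ from the previous round. Since $\phi_l\le f(x_l)$,

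$$2H\big(\varepsilon_j-(1-\gamma_j)\varepsilon_{j-1}\big)\le\gamma_j^2\big(\|z_{j-1}-x^*\|^2-\|z_j-x^*\|^2\big).$$

For $j=1$ the term with $\varepsilon_0$ is absent. As $(1-\gamma_j)/\gamma_j^2\le1/\gamma_{j-1}^2$, telescoping gives

$$f(\bar p)-\min f\le\varepsilon_j\le\frac{2D^2}{H(j+1)^2}.$$

Suppose $T\ge4J$. A round takes at most $4J$ iterations, and $J\le4mn/d^2$. Unit steps give $H=J$. The longest silver schedule of at most $J$ steps gives $H\ge cJ^{\alpha_{\rm sil}}$. This proves cases (b) and (c). For case (a), run Nesterov's method on the CPU, spending $2J$ iterations to write each query and read its gradient.

Suppose instead $T<4J$. In cases (b) and (c), run only the local schedule, for up to $T$ steps, and apply (10) with $q=x^*$. In case (a), output $x_0$. ∎
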